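# Private Search Beyond Rate 1 − 1/N: Rare Patterns and Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset of i.i.d. records, uniform over an alphabet of size $K$, is replicated at $N\ge2$ non-colluding servers. A user picks a pattern from a known family of equal-size subsets of the alphabet, and wants the records that lie in it while hiding the pattern from each server. Rate $1-1/N$ is always achievable. Chen, Wang and Jafar showed that it is optimal as $K\to\infty$ if the search outputs contain an asymptotically independent sequence. We prove that this condition is also necessary whenever the patterns have vanishing density or the families have bounded VC dimension. For their open example of half-circle patterns, the capacity stays bounded away from $1-1/N$ for every $N$, although we do not determine its value. For patterns of density $1/2$ and fixed $N$, the worst-case advantage over $1-1/N$ at VC dimension $d$ is $2^{-2^{d+O(\log d)}}$. We also find the exact asymptotic capacity for patterns of vanishing density that lie within the union of a fixed number of disjoint patterns.

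## I. Introduction

Most search interfaces accept only structured requests, such as a range of values, a box, or a linear threshold test. A user of such an interface needs to hide a request only among the requests that could have been made. This restriction should make privacy cheaper. However, the number of possible requests still grows with the alphabet, and the saving might disappear in the limit. Our goal is to decide when it survives.

The question belongs to private information retrieval (PIR) [2]. With $m$ independent messages and $N$ servers, the PIR capacity is $(1+1/N+\cdots+1/N^{m-1})^{-1}$ [3], which decreases to $1-1/N$. Rate $1-1/N$ remains achievable for arbitrarily dependent messages of equal entropy [4]. Chen, Wang and Jafar [1] formulated private search as PIR with dependent messages and proved a general converse. They deduced that the asymptotic capacity is $1-1/N$ if the messages contain an asymptotically independent sequence, and verified this when every subset of a given size may be searched. They also gave a family for which the condition fails, the half-circles of a cyclically ordered alphabet. They could not decide whether its asymptotic capacity is $1-1/N$.

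Capacity results for dependent messages are known for linear functions [4] and for some nonlinear ones [5], [6]. Retrieval of several independent files was studied in [7], and under restricted families of demands, including contiguous blocks, in [8], [9]. We know of no earlier scheme for half-circle search, or for general families of bounded VC dimension, whose advantage over $1-1/N$ persists as the alphabet grows.

Our contributions are as follows. We begin with an achievable rate that involves no factor depending on the number of patterns (Theorem 1). We use it to beat $1-1/N$ by a constant in two settings. In the first, the patterns have non-vanishing density and bounded VC dimension (Theorem 2). In the second, they have vanishing density and all overlap a common set of comparable size (Theorem 3). Together these give the main result: **if the density vanishes or the VC dimension is bounded, the sufficient condition of [1] is necessary** (Theorem 4). We also obtain a nearly tight dependence on the VC dimension at density $1/2$ (Corollary 1), exact capacities for a class of rare patterns (Corollary 2), and an explicit bound for half-circles (Theorem 5). The characterization does not cover all families of non-vanishing density and unbounded VC dimension.

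The two settings need different schemes. For bounded VC dimension, there is an event of positive probability on which some bits computed from the search output are known in advance, whichever pattern is chosen. These bits need no mask on that event, so the answers become biased and can be compressed. For rare patterns, almost all the information is in the positions of the matches, and we treat those positions as files in a multi-message retrieval. The user does not know which of these files match, but can supply instructions for every possible content of a block.

Several ingredients are standard: the masking scheme of [2], [10], [4], compression of non-uniform answers [4], [5], and Slepian–Wolf binning [11]. The rate of our multi-message step is the one found in [7] for integer ratios. Its randomized form, in which a server may have nothing to return, follows the approach of [12], [13].

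*Notation:* $[n]=\{1,\dots,n\}$ and $V_{[N]}=(V_1,\dots,V_N)$. Logarithms are base 2, and $H_2$ is the binary entropy function. We write $f\sim g$ if $f/g\to1$.

## II. Problem Statement

### A. Private Search over a Family of Patterns

The dataset $\Delta=(\Delta_1,\dots,\Delta_L)$ has i.i.d. records, uniform on an alphabet $\mathcal U$ of size $K$. Each of $N\ge2$ servers stores it. A family $\mathcal S=\{S_\theta:\theta\in[\mu]\}$ of *patterns* is public. Each pattern is a subset of $\mathcal U$ of size $M\ge1$, and $p=M/K$ is its *density*. By complementing the patterns if necessary, we assume $p\le1/2$.

Let $w_\theta$ be the indicator function of $S_\theta$, applied coordinatewise to tuples. Inside an entropy, $w_\theta$ alone means $w_\theta(\Delta_1)$. The user wants the message $W_\theta=w_\theta(\Delta)$, which has entropy $LH_2(p)$.

The user sends queries $Q_1^{[\theta]},\dots,Q_N^{[\theta]}$, jointly independent of $\Delta$. Server $n$ returns a function $A_n^{[\theta]}$ of its query and $\Delta$. There are two requirements.

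- *Correctness:* for every $\theta$, the user recovers $W_\theta$ with error probability tending to zero as $L\to\infty$.
- *Privacy:* for every $n$, the law of $(Q_n^{[\theta]},A_n^{[\theta]},\Delta)$ does not depend on $\theta$.

The rate is $LH_2(p)/D$, where $D$ is the expected total download in bits. The capacity $C$ is the supremum of achievable rates. We measure the advantage over $1-1/N$ by the *gap* $\delta$, defined by
$$C=\frac{1-1/N}{1-\delta}. \tag{1}$$
Thus PIR with $m$ independent messages has gap $N^{-m}$.

In [1], answers are written as functions of the messages rather than of $\Delta$. This gives the same capacity. Indeed, call two letters equivalent if they lie in the same patterns. The user can send all servers a uniformly random representative of each class, independently for each position. Replacing each record by its representative preserves both the messages and the distribution of the dataset.

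Asymptotic statements concern a sequence of families with $K\to\infty$ and $N$ fixed. The quantities $M$ and $\mu$, and any chosen indices or sets, may depend on $K$. As in [1], the limit $L\to\infty$ is taken first.

### B. Known Bounds

The achievability result of [4] gives $\delta\ge0$. The converse of [1, Theorem 1] states that, for any distinct $\theta_1,\dots,\theta_l$,
$$\frac1C\ \ge\ \sum_{i=1}^{l}\frac{H(w_{\theta_i}\mid w_{\theta_1},\dots,w_{\theta_{i-1}})}{N^{i-1}H_2(p)}. \tag{2}$$

### C. Shattering

A tuple $x\in\mathcal U^s$ is *shattered* if $\{w_\theta(x):\theta\in[\mu]\}=\{0,1\}^s$. The *VC dimension* [14] is the largest length of a shattered tuple. Let $\kappa_s$ be the probability that a uniform tuple in $\mathcal U^s$ is not shattered. Such probabilities also appear in Talagrand's work on uniform laws of large numbers [15]. If the VC dimension is at most $d$, then $\kappa_{d+1}=1$.

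## III. Results

The proofs are given in Section IV.

### A. A General Achievable Rate

**Theorem 1.** Let $X$ be uniform on $\mathcal U^b$. For each $\theta$, let $P_\theta(v_1,\dots,v_N\mid x)$ be a channel with finite output alphabets. Suppose that, for every $n$ and $x$, the marginal $P_\theta(v_n\mid x)$ is the same for all $\theta$. Then
$$\delta\ \ge\ \frac{\min_\theta I_\theta\big(w_\theta(X);V_{[N]}\big)-\left(1-\frac1N\right)\sum_{n=1}^N H(V_n)}{b\,H_2(p)}, \tag{3}$$
where $I_\theta$ is computed under $P_\theta$.

The joint law of the outputs may depend on both $\theta$ and $x$ in any way. The resulting scheme nevertheless has one round, and its upload is $o(L)$.

### B. Families of Bounded VC Dimension

**Theorem 2.** For every family and every $s\ge1$,
$$\delta\ \ge\ \left(2^{-s}\kappa_s\right)^{4\lceil Np^{-s}\rceil}. \tag{4}$$

Only $N$, $s$, $p$ and $\kappa_s$ enter this bound. It keeps the capacity away from $1-1/N$ for intervals, arcs, and boxes, balls or halfspaces in a fixed dimension, provided the density is bounded below. More generally, if the density is bounded below and $C\to1-1/N$, then random tuples of every fixed length must be shattered with probability tending to one.

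**Corollary 1.** Let $\delta_d$ be the infimum of the gap over all families of density $1/2$ and VC dimension at most $d$, on alphabets of any size. Then
$$(2^{d+1}-1)\log N\ \le\ \log\frac1{\delta_d}\ \le\ 4N(d+1)\,2^{d+1}. \tag{5}$$
Further, let $\mathcal C$ be a class of subsets of an arbitrary set. Consider all families of density $1/2$ obtained by restricting members of $\mathcal C$ to a finite alphabet. Their gaps are bounded away from zero if and only if $\mathcal C$ has finite VC dimension.

For fixed $N$, the hardest half-density search problem of VC dimension $d$ therefore has the capacity of PIR with $2^{d+O(\log d)}$ independent messages.

### C. Rare Patterns

Theorem 2 gives no positive limit when $p\to0$. The next result handles that regime, with no assumption on the VC dimension.

**Theorem 3.** Let $p\to0$. Suppose that there are sets $T\subseteq\mathcal U$ and constants $0<\alpha\le\beta<\infty$ such that
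$$\frac{|T|}{M}\to\beta,\qquad \liminf_{K\to\infty}\ \min_\theta\frac{|S_\theta\cap T|}{M}\ge\alpha .$$
Then
$$\liminf_{K\to\infty}\delta\ \ge\ \alpha N^{-\beta/\alpha}. \tag{6}$$

This bound can be tight.

**Corollary 2.** Let $p\to0$ and fix an integer $m\ge1$. Suppose that the family contains $m$ pairwise disjoint patterns, and that every pattern lies within their union. Then
$$\lim_{K\to\infty}C=\left(1+\frac1N+\cdots+\frac1{N^{m-1}}\right)^{-1}.$$

For example, this is the asymptotic capacity of searching for any $M$-subset of a fixed set of $mM$ letters, whenever $M=o(K)$.

### D. A Necessary and Sufficient Condition

**Theorem 4.** Consider a sequence of families that satisfies at least one of the following hypotheses:

- $p\to0$;
- $\liminf_{K\to\infty}\kappa_s>0$ for some fixed $s$, as is the case when the VC dimension is bounded.

Then the following statements are equivalent.

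(a) $C\to1-1/N$.

(b) There are indices $\theta_1,\theta_2,\dots$ such that, for every fixed $l$,
$$\frac{I(w_{\theta_{l+1}};w_{\theta_1},\dots,w_{\theta_l})}{H_2(p)}\to0. \tag{7}$$

(c) $p\to0$, and there are indices $\theta_1,\theta_2,\dots$ such that $|S_{\theta_i}\cap S_{\theta_j}|=o(M)$ for all fixed $i\ne j$.

Up to the labeling of the messages, (b) is the sufficient condition of [1, Theorem 3]. The new implication is from (a) to (c). Under either hypothesis, the capacity falls to $1-1/N$ only if the family contains arbitrarily many nearly disjoint patterns. In particular, whether this happens does not depend on $N$.

### E. The Half-Circle Patterns

Let $\mathcal U=\mathbb Z_K$, $M=\lfloor K/2\rfloor$, and $S_\theta=\{\theta+1,\dots,\theta+M\}$ for $\theta\in\mathbb Z_K$. Proposition 1 of [1] shows that either (2) is not tight for this family, or its asymptotic capacity differs from $1-1/N$. Arcs have VC dimension at most 3, so Theorem 2 establishes the second alternative. A direct scheme gives a better constant.

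**Theorem 5.** For the half-circle patterns and every $N\ge2$,
$$\liminf_{K\to\infty}C\ \ge\ \left(1-\frac1N\right)\left(1-\frac{64^{-(N-1)}}{2\ln2}\right)^{-1}.$$

For two servers, the right side exceeds $0.505$.

## IV. Proofs

We will use Pinsker's inequality in the form
$$H_2\!\left(\frac{1+a}{2}\right)\le1-\frac{a^2}{2\ln2},\qquad |a|\le1. \tag{8}$$

### A. Proof of Theorem 1

Divide the dataset into blocks $X_1,\dots,X_B$ of length $b$, and divide the blocks into $t$ groups of equal size. Here $t\to\infty$ and $t=o(L)$. The $o(L)$ leftover records are downloaded directly. Fix $\epsilon>0$.

*Tables.* Independently for each group and each $x\in\mathcal U^b$, the user draws $(v_1,\dots,v_N)$ from $P_\theta(\cdot\mid x)$. Server $n$ receives the $n$th coordinates of these draws, as one table per group indexed by $x$. Its table entries are independent, and their laws do not depend on $\theta$.

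For each block $i$, server $n$ reads the entry $V_{i,n}$ at $x=X_i$ in the table of that block's group. The tables are independent of the data, so $(X_i,V_{i,[N]})$ has the joint law specified in the theorem. Different groups are independent. By Chebyshev's inequality, the average over blocks of any fixed function of $(X_i,V_{i,[N]})$ converges in probability to its mean.

*First part of the answers.* With probability tending to one,
$$\prod_i P(V_{i,n})\ge2^{-B(H(V_n)+\epsilon)}.$$
At most $2^{B(H(V_n)+\epsilon)}$ sequences satisfy this inequality. Server $n$ sends the index of its sequence among them, or an error symbol. This code does not depend on $\theta$.

*Second part of the answers.* Let $h=\max_\theta H_\theta(w_\theta(X)\mid V_{[N]})$. Given all the table outputs, consider the strings $(z_1,\dots,z_B)$, with $z_i\in\{0,1\}^b$, for which
$$\prod_iP_\theta\big(w_\theta(X)=z_i\mid V_{[N]}=V_{i,[N]}\big)\ge2^{-B(h+\epsilon)}.$$
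There are at most $2^{B(h+\epsilon)}$ of them, and $W_\theta$ is among them with probability tending to one. Let $r$ be the least multiple of $N-1$ exceeding $B(h+2\epsilon)$. By random binning, for each $\theta$ there is a fixed map $g_\theta$ into $\{0,1\}^r$ such that $g_\theta(W_\theta)$ and the table outputs determine $W_\theta$ with vanishing error probability.

Every server can compute all $\mu$ strings $g_{\theta'}(W_{\theta'})$. Split each into $N-1$ equal pieces. The user draws a uniform vector $a\in\mathbb F_2^{\mu(N-1)}$, independently of the tables. Server $N$ receives $a$, and server $n<N$ receives $a$ with coordinate $(\theta,n)$ flipped. Each server returns the corresponding linear combination of pieces. Subtracting the answer of server $N$ from the others reveals $g_\theta(W_\theta)$. The cost is $Nr/(N-1)$ bits.

Each server's complete query has a law independent of $\theta$, so the scheme is private. As $\epsilon\to0$, the download per block tends to
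$$\sum_nH(V_n)+\frac N{N-1}\Big(bH_2(p)-\min_\theta I_\theta(w_\theta(X);V_{[N]})\Big).$$
By (1), this proves (3). The upload is $O(t)=o(L)$ for a fixed family and fixed channels. ∎

### B. Proof of Theorem 2

Assume $\kappa_s>0$, since otherwise the claim is $\delta\ge0$. Set
$$t=\lceil Np^{-s}\rceil,\qquad \eta=(2^{-s}\kappa_s)^t,\qquad y=\log(1/\eta),\qquad b=\lceil(N+1+2y)/p\rceil .$$
Since $y\ge st\ge N/p\ge2N$, we have
$$y\ge4,\qquad st\le b\le\tfrac32y^2+1,\qquad (1-p)^b\le2^{-(N+1)}\eta^2. \tag{9}$$

*An event common to all patterns.* Every unshattered tuple misses some binary string. Hence there is a string $z\in\{0,1\}^s$ for which
$$E_0=\{x\in\mathcal U^s: w_\theta(x)\ne z\text{ for all }\theta\}$$
has probability at least $2^{-s}\kappa_s$. Define
$$E=E_0^t\times\mathcal U^{b-st},\qquad \Omega=(\{0,1\}^s\setminus\{z\})^t\times\{0,1\}^{b-st}.$$
Then $P(X\in E)\ge\eta$. Moreover, $x\in E$ implies $w_\theta(x)\in\Omega$ for every $\theta$.

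For every $\theta$, the string $w_\theta(X)$ has the same law, namely i.i.d. Bernoulli$(p)$. Under this law $z$ has probability at least $p^s$, so
$$P(\Omega)\le(1-p^s)^t\le e^{-N}<2^{-(N-1)}.$$

*Nearly uniform bits that vanish on the event.* We construct a map $\phi:\{0,1\}^b\to\mathbb F_2^{N-1}$. First send all of $\Omega$ to $0$. Then assign the remaining strings one at a time, each to a value that currently has the least probability.

A least likely value always has probability at most $2^{-(N-1)}$, and each string has probability at most $(1-p)^b$. Thus no value ends with probability greater than $2^{-(N-1)}+(1-p)^b$.

Put $Z_\theta=\phi(w_\theta(X))$. Then $Z_\theta=0$ on $E$ for every $\theta$. By (9),
$$H(Z_\theta)\ge N-1-\log\big(1+2^{N-1}(1-p)^b\big)\ge N-1-\frac{\eta^2}{4\ln2}. \tag{10}$$

*The channel.* Given $X=x$, let $\zeta=0$ if $x\in E$, and let $\zeta$ be a uniform bit otherwise. Over $\mathbb F_2$, set
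$$V_N=\zeta,\qquad V_n=\zeta+Z_{\theta,n}\quad(n<N).$$
For $x\in E$, every output is zero. For $x\notin E$, every output is marginally uniform. The marginals therefore do not depend on $\theta$, and (8) gives
$$H(V_n)=H_2\!\left(\frac{1+P(E)}2\right)\le1-\frac{\eta^2}{2\ln2}. \tag{11}$$

The vector $Z_\theta$ is a function of $w_\theta(X)$ and also a function of $V_{[N]}$. Hence $I_\theta(w_\theta(X);V_{[N]})\ge H(Z_\theta)$. By (10) and (11), the numerator of (3) is at least
$$\frac{(N-1)\eta^2}{2\ln2}-\frac{\eta^2}{4\ln2}\ \ge\ \frac{\eta^2}{3}.$$
Finally, (9) gives $3b\le4.5y^2+3\le4^y=\eta^{-2}$. Since $H_2(p)\le1$, we obtain $\delta\ge\eta^2/(3b)\ge\eta^4$. ∎

### C. Proof of Corollary 1

The upper bound in (5) follows from (4) with $s=d+1$, $\kappa_s=1$ and $p=1/2$.

For the lower bound, take $\mathcal U=\{0,1\}^m$ and the $m$ patterns $\{u:u_i=1\}$. Their messages are independent, so (2) gives $\delta\le N^{-m}$. If $m=2^{d+1}-1$, there are too few patterns to shatter $d+1$ letters. This proves (5).

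If $\mathcal C$ has finite VC dimension, (5) applies to all its restrictions. Otherwise, for every $m$ it shatters a set of size $2^m$. Its restriction to that set contains the family just constructed, so gaps of at most $N^{-m}$ occur for every $m$. ∎

### D. Proof of Theorem 3

Put $\tau=|T|/K$ and $c=\alpha/\beta$. Fix a small $\epsilon>0$, and let
$$\ell=\lfloor\epsilon/\tau\rfloor,\qquad \gamma=\epsilon e^{-\epsilon}.$$
As $K\to\infty$,
$$\ell\to\infty,\qquad \ell p\to\epsilon/\beta,\qquad \ell H_2(p)\sim(\epsilon/\beta)\log\ell. \tag{12}$$

*Windows.* A block $X$ consists of $J$ windows of $\ell$ records each, where the constant $J$ is chosen below. Let $G\subseteq[J]$ be the set of windows containing exactly one record whose letter is in $T$. For $j\in G$, let $Y_j\in[\ell]$ be the position of that record in its window. Neither $G$ nor these positions depend on $\theta$.

Let $G_\theta\subseteq G$ consist of the windows in which that record also lies in $S_\theta$. Windows are independent, and
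$$P(j\in G)=\ell\tau(1-\tau)^{\ell-1}\to\gamma,\qquad P(j\in G_\theta)\ge c\gamma-o(1),$$
uniformly in $\theta$. Given $(G,G_\theta)$, the positions $Y_j$, $j\in G$, are independent and uniform on $[\ell]$, by symmetry within each window.

*Parameters.* Set $\nu=\lfloor(1-\epsilon)c\gamma J\rfloor$. By Chebyshev's inequality, we can fix $J$ large enough that, for all large $K$ and all $\theta$,
$$\nu\ge(1-2\epsilon)c\gamma J>0,\qquad P(|G_\theta|<\nu)\le\epsilon. \tag{13}$$
Next fix a multiple $k$ of $N-1$ with $k\ge\epsilon^{-2}$, and a prime $q\ge k\nu/\epsilon$. Define $r=k\nu/(N-1)$, and define $\pi$ by $(1-\pi)^\nu=1/N$. None of these parameters depends on $K$ or $\theta$, and the $O(1)$ terms below may depend on them.

Let $u=\lceil k^{-1}\log_q\ell\rceil$, so that
$$u\log q=k^{-1}\log\ell+O(1). \tag{14}$$
Identify the elements of $[\ell]$ with distinct $k\times u$ matrices over $\mathbb F_q$. Thus each $Y_j$ is such a matrix.

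*The channel.* A *draw* on a set $A$ of windows selects each $j\in A$ independently with probability $\pi$. It gives each selected window an independent uniform row vector $a_j\in\mathbb F_q^k$. The *value* of the draw is $\sum_j a_jY_j\in\mathbb F_q^u$, summed over the selected windows.

The output $V_n$ lists $r$ draws on $G$ together with their values. For each $i\in[r]$ independently, the $i$th draws of the $N$ servers are coupled as follows.

- If $|G_\theta|<\nu$, all servers get the same draw on $G$.
- Otherwise, let $G'$ consist of the first $\nu$ elements of $G_\theta$. All servers get the same draw on $G\setminus G'$. A uniformly chosen server $n_i$ selects nothing from $G'$. Each other server gets an independent draw on $G'$, conditioned to be nonempty.

An unconditioned draw on $G'$ is empty with probability exactly $1/N$. In both cases, therefore, each server sees $r$ independent draws on $G$. The law of $V_n$ given $X$ does not depend on $\theta$, as Theorem 1 requires.

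*Entropy of the outputs.* Let $\xi=N^{-1/((1-2\epsilon)c)}$. By Jensen's inequality and (13), a draw on $G$ is empty with probability
$$\mathbb E(1-\pi)^{|G|}\ge N^{-\mathbb E|G|/\nu}\ge\xi-o(1).$$
Describing the draws takes $O(1)$ bits. A value takes $u\log q$ bits if its draw is nonempty, and no bits otherwise. Using (14) and $(N-1)r=k\nu$, we get
$$\left(1-\frac1N\right)\sum_nH(V_n)\le\nu\,(1-\xi+o(1))\log\ell. \tag{15}$$

*Equations in the desired positions.* Let $\Sigma$ consist of $G$, $G_\theta$, all the draws, and the choices $n_i$. It has $O(1)$ possible values. The draws and choices depend on $X$ only through $(G,G_\theta)$. Hence the positions $Y_j$ remain independent and uniform given $\Sigma$.

Suppose $|G_\theta|\ge\nu$. For every $i$, subtract the $i$th value of server $n_i$ from that of each other server. The contributions from $G\setminus G'$ cancel. The differences form a matrix
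$$Z=\mathbf A\,Y_{G'},$$
where $Y_{G'}$ stacks the $\nu$ matrices $Y_j$, $j\in G'$, and $\mathbf A$ is a $k\nu\times k\nu$ matrix determined by $\Sigma$. When $|G_\theta|<\nu$, set $\mathbf A=0$ and $Z=0$. We claim that
$$\mathbb E\operatorname{rank}\mathbf A\ge(1-3\epsilon)k\nu. \tag{16}$$

To prove this, condition on $(G,G_\theta)$ with $|G_\theta|\ge\nu$. Each row of $\mathbf A$ comes from a nonempty selection in $G'$. These selections are i.i.d., with a law invariant under permutations of $G'$. Assign each row to a uniformly random member of its selection. The number $k_j$ of rows assigned to window $j$ is binomial with mean $k$ and variance at most $k$. Consequently,
$$\mathbb E\min(k_j,k)\ge k-\sqrt k.$$

Keep $\min(k_j,k)$ of the rows assigned to $j$, and match them to distinct columns among the $k$ columns belonging to $j$. Given the selections and assignments, the entries of the resulting square submatrix are either zero or independent uniform field elements. All its diagonal entries are of the latter kind. Its determinant is therefore a nonzero polynomial of degree at most $k\nu$ in those elements. By the Schwartz–Zippel lemma [16], it vanishes with probability at most $k\nu/q\le\epsilon$.

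Together with (13) and $k^{-1/2}\le\epsilon$, this gives $\mathbb E\operatorname{rank}\mathbf A\ge(1-\epsilon)^3k\nu$, and (16) follows.

*Information about the message.* Given $\Sigma$ with $|G_\theta|\ge\nu$, the matrix $Y_{G'}$ is uniform on $\ell^\nu$ values. Each value of $Z$ has at most $q^{u(k\nu-\operatorname{rank}\mathbf A)}$ preimages. Thus the conditional entropy of $Z$ is at least
$$\nu\log\ell-(k\nu-\operatorname{rank}\mathbf A)\,u\log q .$$
When $|G_\theta|<\nu$, this expression is nonpositive, so it is still a lower bound. Averaging and using (14) and (16) gives
$$H(Z\mid\Sigma)\ge(1-3\epsilon)\nu\log\ell-O(1).$$

For $j\in G'$, the position $Y_j$ is one of the positions in window $j$ where $w_\theta(X)$ equals one. A window has $\ell p$ such positions on average. By Jensen's inequality and (12),
$$H(Z\mid w_\theta(X),\Sigma)\le J\log(1+\ell p)=O(1).$$
Since $Z$ is a function of $(V_{[N]},\Sigma)$, we conclude that, uniformly in $\theta$,
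$$I_\theta(w_\theta(X);V_{[N]})\ge I(w_\theta(X);Z\mid\Sigma)-H(\Sigma)\ge(1-3\epsilon)\nu\log\ell-O(1). \tag{17}$$

*The rate.* Take $\epsilon$ small enough that $\xi>3\epsilon$. Substitute (15) and (17) into (3) with $b=J\ell$. By (12) and (13),
$$\liminf_{K\to\infty}\delta\ \ge\ \frac{\nu(\xi-3\epsilon)}{J\epsilon/\beta}\ \ge\ (1-2\epsilon)\,e^{-\epsilon}\,\alpha\,(\xi-3\epsilon).$$
Letting $\epsilon\to0$ proves (6). ∎

### E. Proof of Corollary 2

We first record a calculation, which appears for exact search in [1]. Let $p\to0$, and let $T$ be the union of a fixed number $l$ of patterns $S_{\theta_1},\dots,S_{\theta_l}$. Suppose $|S_\theta\cap T|=o(M)$. Keeping only the outcome in which all $l$ indicators are zero gives
$$H(w_\theta\mid w_{\theta_1},\dots,w_{\theta_l})\ \ge\ \left(1-\frac{|T|}K\right)H_2\!\left(\frac{|S_\theta\setminus T|}{K-|T|}\right)\ \sim\ H_2(p). \tag{18}$$

Apply (2) and (18) to the $m$ disjoint patterns. This yields $\limsup\delta\le N^{-m}$. Theorem 3, applied to their union with $\alpha=1$ and $\beta=m$, yields $\liminf\delta\ge N^{-m}$. ∎

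### F. Proof of Theorem 4

Statement (c) implies (b) by (18).

If (b) holds, then (2) gives $\limsup\delta\le N^{-l}$ for every $l$. Since $\delta\ge0$, statement (a) follows. This is the argument of [1].

Now assume (a), so that $\delta\to0$. Under the second hypothesis, Theorem 2 would keep $\delta$ away from zero along any subsequence on which $p$ is bounded below. Hence $p\to0$ under either hypothesis.

Choose $\theta_1$ arbitrarily. Suppose that $\theta_1,\dots,\theta_l$ have been chosen with pairwise intersections of size $o(M)$. The union $T$ of their patterns satisfies $|T|/M\to l$. Choose $\theta_{l+1}$ to minimize $|S_\theta\cap T|$.

If this minimum were at least $\alpha M$ along a subsequence, for some $\alpha>0$, Theorem 3 would give
$$\liminf\delta\ge\alpha N^{-l/\alpha}>0$$
along that subsequence. This contradicts (a). The minimum is therefore $o(M)$, and induction proves (c). ∎

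### G. Proof of Theorem 5

Place the letters at the integer points of a circle of circumference $K$. For $i\in\{0,1,2,3\}$, let $A_i$ be the set of letters in
$$I_i=[\,iK/4+1,\ (i+1)K/4-1\,].$$
Then $|A_i|/K\to1/4$.

The function $w_\theta$ changes value only at $\theta+\frac12$ and $\theta+M+\frac12$. Each of these points is within $1/2$ of the antipode of the other. If either lies in $I_0\cup I_2$, then neither lies in $I_1\cup I_3$. We can therefore label each $\theta$ as *even* or *odd* so that:

- for even $\theta$, the function $w_\theta$ is constant on each of $A_0$ and $A_2$;
- for odd $\theta$, it is constant on each of $A_1$ and $A_3$.

Divide the dataset into blocks $(x,y)\in\mathcal U^{N-1}\times\mathcal U^{N-1}$, and define
$$Z_\theta(x,y)=\begin{cases}w_\theta(x),&\theta\text{ even},\\ w_\theta(y),&\theta\text{ odd}.\end{cases}$$
A *box* is a product of $2(N-1)$ sets, the first $N-1$ chosen from $\{A_0,A_2\}$ and the rest from $\{A_1,A_3\}$. There are $4^{N-1}$ disjoint boxes, each with probability tending to $16^{-(N-1)}$. Every $Z_\theta$ is constant on every box.

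Let $\mathcal L$ be the vector space of $\mathbb F_2$-valued functions of a block that are constant on every box. The user draws $F$ uniformly from $\mathcal L$. Server $N$ receives $F_N=F$, and server $n<N$ receives $F_n=F+Z_{\theta,n}$. Each query is uniform on $\mathcal L$, so it reveals nothing about $\theta$. The values $F_1(x,y),\dots,F_N(x,y)$ determine $Z_\theta(x,y)$.

Server $n$ evaluates $F_n$ on every block. Given $F_n$, the results are i.i.d. bits with bias $a(F_n)=\mathbb E_{x,y}(-1)^{F_n(x,y)}$, which both the server and the user know. The server compresses these bits to their entropy.

A uniform member of $\mathcal L$ takes independent uniform values on the boxes and on the points outside them. Hence
$$\mathbb E\,a(F_n)^2\ \ge\ \sum_{\text{boxes }B}P(B)^2\ \to\ 64^{-(N-1)}.$$
By (8), each server's expected download per block is at most
$$1-\frac{64^{-(N-1)}}{2\ln2}+o(1).$$

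Repeat the procedure with an independent $F$ and with the two halves of each block exchanged. This retrieves $Z_\theta(y,x)$, which is the other half of the search output. In total, $2(N-1)$ output bits are recovered from $2N$ compressed answer bits. Since $H_2(M/K)\to1$, the stated rate follows. ∎

## V. Conclusion

For patterns of vanishing density, and for families of bounded VC dimension, the asymptotic capacity of private search equals $1-1/N$ exactly when the search outputs contain an asymptotically independent sequence. At non-vanishing density, bounded VC dimension always gives an advantage that does not disappear with the alphabet size. In particular, half-circle search has capacity bounded away from $1-1/N$.

Two questions remain open. The first is the exact asymptotic capacity for half-circles, including whether (2) is tight there. The second is whether (7) is necessary for families of non-vanishing density that shatter almost all tuples of every fixed length. A natural test case consists of many independent noisy copies of one set of density $1/2$, each only weakly correlated with it. Our results do not decide that case.
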